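\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Risk}{\mathfrak{M}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Byzantine Gradient Descent under Any Honest Majority:\\
The Minimax Error up to Universal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
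We study the distributed learning problem of Chen, Su and Xu. A server estimates the
$d$-dimensional minimizer of a smooth, strongly convex risk with sub-exponential sample
gradients. Each of $m$ machines holds $n$ of the $N=mn$ samples, and in every round an
omniscient adversary controls a possibly different set of $q$ machines. The geometric
median method of these authors needs $2(1+\epsilon)q\le m$ and has error $O(\sqrt{dq/N})$
for $q\ge1$.

We determine the minimax error for every $q<m/2$. At confidence $1-\delta$, in units of
gradient noise divided by curvature, it equals
\[
\sqrt{\frac{d+\log(1/\delta)}{n(m-2q)}}
+\frac qm\sqrt{\frac1n\log\frac{em}{m-2q}}+\frac qN\log\frac mq
\]
up to universal constants, provided a sample size condition holds. For well-conditioned
problems the condition is $n(m-2q)\gtrsim d+\log\binom m{2q}+\log(1/\delta)$. If it fails by
a large enough constant factor, no protocol gains more than a factor $\sqrt2$ over the
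initial guess. Our method uses $O(\sqrt\kappa)$ rounds to halve the error, where $\kappa$ is
the condition number, and needs no Lipschitz assumption on the sample gradients. The server
runs in polynomial time if $q\le18d$ or $q>m/16$, and in time exponential in $d$ in between.
We also obtain the sharp rate under finite moment assumptions.

The main new tool is a statistic of modulus one whose expectation is an exact power. It
limits the influence of a faulty machine without the bias of a median or the logarithmic
loss of a trimmed mean.
\end{abstract}

\section{Introduction}

In federated learning, a server fits a model to data that remain on many small devices.
Three features make this difficult:
\begin{itemize}
\item Some devices may be controlled by an attacker.
\item A device may hold far fewer samples than the model has parameters.
\item Each round of communication is expensive.
\end{itemize}
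Chen, Su and Xu \cite{CSX17} formulated a statistical model with all three features. They
showed that a robust form of gradient descent loses at most a factor $\sqrt q$ in accuracy
against $q$ faulty devices, and noted that this factor might not be fundamental. Later work
reduced the loss, but left polynomial gaps between the upper and lower bounds. In this paper
we close these gaps, for any number of faults short of one half.

\subsection{Learning Goals}

Let $X_1,\dots,X_N$ be independent copies of a random element $X$ with unknown law. Given a
closed convex set $\Theta\subseteq\R^d$ and a loss $f(x,\theta)$ differentiable in $\theta$,
we wish to estimate, in Euclidean norm, the minimizer $\theta^*$ of
\[
F(\theta)=\E f(X,\theta),\qquad\theta\in\Theta .
\]
As in \cite{CSX17}, we take $\nabla F(\theta)=\E\nabla f(X,\theta)$ and
$\nabla F(\theta^*)=0$. The functions $f(x,\cdot)$ need not be convex. We are given
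$\theta_0\in\Theta$ and $r_0$ with $\|\theta_0-\theta^*\|\le r_0$.

\subsection{System Model}

There are $m$ machines with $n=N/m$ samples each. They exchange messages with the server in
synchronous rounds. In each round an adversary chooses at most $q$ machines and replaces
their messages arbitrarily. It knows the data, their law and everything the server does, and
it may choose different machines in different rounds. It cannot change the stored data. A
missing message is read as zero. The server knows $q$, and we write
\[
h=m-2q\ge1 .
\]

\subsection{Existing Byzantine-Robust Algorithms}

In this comparison, curvature and noise parameters are treated as constants.

\medskip\noindent{\bf Geometric median:} The main theorem of \cite{CSX17} gives error
$O(\sqrt{dk/N})$ in $O(\log N)$ rounds, where $2(1+\epsilon)q\le k\le m$ and
$N/k\gtrsim d\log(N/k)$.

\medskip\noindent{\bf Coordinate-wise rules:} Yin, Chen, Ramchandran and Bartlett
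\cite{YCRB18} prove a lower bound of order $\sqrt{d/N}+q/\sqrt{mN}$, for machines that fail
independently with probability $q/m$. Their trimmed mean attains it up to logarithms in fixed
dimension, but loses polynomial factors in $d$.

\medskip\noindent{\bf Spectral filtering:} Su and Xu \cite{SX19} obtain error
$O(\sqrt{(d+q)/N})$ when $q\le m/4$ and $N\gtrsim d^2\log^8(Nd)$. Zhu et al.\ \cite{ZWP23}
obtain this rate up to a logarithm under a bounded covariance assumption, without the $d^2$
requirement, when $q/m$ is small. Their bound for all $q<m/2$ is
$\widetilde O\big(\frac mh\sqrt{(d^2+q)/N}\big)$.

\subsection{Contributions}

For $u\ge d$ define
\begin{align}
\Psi(u)&=\sqrt{\frac u{nh}}+\frac qm\sqrt{\frac1n\log\frac{em}h}+\frac qN\log\frac mq,
\label{eq:Psi}\\
\Phi(u)&=\sqrt{\frac u{nh}}+\sqrt{\frac qN\log\frac{em}h},\label{eq:Phi}
\end{align}
where the last term of $\Psi$ is zero if $q=0$. We prove the following.

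\emph{The minimax error is of order $\Psi(d+\log(1/\delta))$.} The upper and lower bounds
differ by a universal constant, which does not depend on the condition number. For
$q\le m/4$ and constant $\delta$ the rate is
\[
\sqrt{d/N}+q/\sqrt{mN}+(q/N)\log(m/q).
\]
If also $n\ge\log^2m$, the fault-free rate therefore survives $\sqrt{dm}$ faults, compared
with $O(d)$ faults in \cite{SX19}. The third term shows that the lower bound of
\cite{YCRB18} is not always attainable.

\emph{The sample size needed for learning is
$nh\asymp d+\log\binom m{2q}+\log(1/\delta)$.} This holds for well-conditioned problems,
including the extreme case $m=2q+1$. For example, if $h=\sqrt m$ and
$n\gtrsim d/\sqrt m+\log m$, the error is of order $\sqrt{(d/\sqrt m+\log m)/n}$ and is
attained in polynomial time. The bound of \cite{ZWP23} is at least of order $\sqrt{m/n}$
there.

\emph{Fewer assumptions and rounds suffice.} We drop the Lipschitz assumption of
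\cite{CSX17} on the empirical gradient, and halve the error in $O(\sqrt\kappa)$ rounds
instead of $O(\kappa^2)$. With longer messages, sub-exponential tails can be replaced by $p$
finite moments for any $p\ge2$. The last term of $\Psi$ then becomes $(q/N)^{1-1/p}$, which
is again sharp.

There are two costs. Our server must know $r_0$ and upper bounds on the noise parameters,
and its running time can be exponential in $d$ when $18d<q\le m/16$. A fast variant runs in
polynomial time for all $q<m/2$ and has error of order $\Phi$.

\subsection{Outline}

Section~\ref{sec:alg} describes the method and summarizes its guarantees.
Section~\ref{sec:analysis} contains the formal statements and their proofs, including the
lower bounds. Section~\ref{sec:reg} treats linear regression. Section~\ref{sec:related}
reviews related work, and Section~\ref{sec:disc} lists open questions.

Throughout, $C$ and $c$ are positive universal constants that may change from line to line,
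and $a\lesssim b$ means $a\le Cb$. We write $\Pi_D$ for the projection onto a closed convex
set $D$. We fix a $1/2$-net $\calN$ of the unit sphere with $|\calN|\le5^d$, so that
$\|x\|\le2\max_{v\in\calN}\ip vx$. Ties are broken by fixed rules.

\section{Algorithms and Summary of Convergence Results}\label{sec:alg}

\subsection{Anchored Byzantine Gradient Descent Method}

Call a random vector $\xi$ \emph{$s$-sub-exponential} if
\[
\E\exp\big(\lambda\ip v{\xi-\E\xi}\big)\le e^{\lambda^2s^2/2}
\quad\text{for all unit vectors $v$ and all }|\lambda|\le1/s .
\]

\begin{assumption}\label{a1}
On $\Theta$, the risk $F$ is $L$-strongly convex and $\nabla F$ is $M$-Lipschitz. We write
$\kappa=M/L$.
\end{assumption}

\begin{assumption}\label{a2}
The vector $\nabla f(X,\theta^*)$ is $\sigma_1$-sub-exponential.
\end{assumption}

\begin{assumption}\label{a3}
For each $\theta\in\Theta\setminus\{\theta^*\}$, the vector
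$\nabla f(X,\theta)-\nabla f(X,\theta^*)$ is $\sigma_2\|\theta-\theta^*\|$-sub-exponential.
\end{assumption}

These are the first three assumptions of \cite{CSX17}, with each pair of scale parameters
$(\sigma_i,\alpha_i)$ replaced by its maximum. Enlarging $\sigma_2$ if necessary, we assume
$\sigma_2\ge L$.

In each round the server faces the following task. The machines hold i.i.d.\ vectors
$\xi_1,\dots,\xi_N$ with mean $\mu$, with $n$ vectors on each machine. The server must
estimate $\mu$ although $q$ messages may be altered. We use two rules.

\paragraph{The list rule.}
Machine $j$ reports the average $y_j$ of its vectors. The server forms $k=2q+1$ fixed
disjoint batches of $\lfloor m/k\rfloor$ machines and computes the batch averages
$z_1,\dots,z_k$. It then builds a list of candidates with the subspace filter of
\cite{DKKLT21}. Starting from $w_1=\dots=w_k=1$, it repeats the following steps while
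$w\ne0$.
\begin{enumerate}
\item Compute the mean $\bar z$ and covariance $\Sigma$ of the $z_j$ under the probability
weights proportional to $w$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of
$\Sigma$, with $\lambda_i=0$ for $i>d$, and let $v_1,v_2,\dots$ be orthonormal eigenvectors.
Let $P$ project onto the span of the first $\min\{12,d\}$ eigenvectors.
\item Add the $k$ points $\bar z+P(z_j-\bar z)$ to the list. Stop if $\lambda_{12}=0$.
\item Put $a_j=\sum_{i\le12}\ip{v_i}{z_j-\bar z}^2/\lambda_i$ and
$a_{\max}=\max_{j:w_j>0}a_j$. Replace each $w_j$ by $w_j(1-a_j/a_{\max})$.
\end{enumerate}
Each update sets a positive weight to zero, so the list has at most $k^2$ points. For a unit
vector $v$, let $\mathrm{tm}(v)$ be the average of the numbers $\ip v{y_j}$ after the $q$
largest and $q$ smallest are deleted. The \emph{score} of a listed point $g$ is the maximum of
$|\ip vg-\mathrm{tm}(v)|$ over the directions $v=(g-g')/\|g-g'\|$, with $g'\ne g$ in the
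list. An empty maximum is zero. The rule returns a point of least score.

Its accuracy depends only on subset averages of the uncorrupted reports. The next lemma is
proved in Appendix~\ref{app:list}.

\begin{lemma}\label{lem:list}
Let $y_j^\circ$ and $z_j^\circ$ be the machine and batch averages in the absence of faults,
and set
\[
\Delta=\max_{S\subseteq[m],\,|S|=h}\Big\|\frac1h\sum_{j\in S}y_j^\circ-\mu\Big\|,\qquad
\Gamma=\max_{S\subseteq[k],\,|S|=\lceil k/36\rceil}
\Big\|\frac1{|S|}\sum_{j\in S}z_j^\circ-\mu\Big\| .
\]
However $q$ messages are altered, the list rule returns a point within $2070\,\Gamma+2\Delta$
of $\mu$.
\end{lemma}

\paragraph{The phase rule.}
When $q/m$ is small, the usual estimators miss the minimax rate even in one dimension. A
trimmed mean of the machine averages can be shifted by order
$\frac qm\sqrt{\log(m/q)/n}$. Their median can have a bias of order $1/n$, caused by
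skewness. The following rule avoids both losses.

It has two parameters, an integer $1\le K\le n$ and a scale $\tau>0$. Machine $j$ forms $K$
disjoint blocks of $b=\lfloor n/K\rfloor$ vectors and reports the block averages
$B_{j1},\dots,B_{jK}$ in one message. For each $v\in\calN$ the server does the following.
\begin{enumerate}
\item Take a median of the $m$ numbers $K^{-1}\sum_\ell\ip v{B_{j\ell}}$, and round it to the
nearest multiple $\nu$ of $\tau/10$.
\item Let $Y_{j\ell}$ be $(\ip v{B_{j\ell}}-\nu)/(K\tau)$ clipped to $[-\frac12,\frac12]$,
and form the complex numbers
\begin{equation}\label{eq:W}
W_j=\prod_{\ell=1}^K\Big(\sqrt{1-Y_{j\ell}^2}+\mathrm iY_{j\ell}\Big).
\end{equation}
\item Let $\widehat W$ be the projection of $m^{-1}\sum_jW_j$ onto the disc
$\mathbb D=\{z:|z-1|\le\frac12\}$. Using the principal root, set
$\widehat\mu_v=\nu+K\tau\operatorname{Im}\big(\widehat W^{1/K}\big)$.
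\end{enumerate}
The rule returns a minimizer of $g\mapsto\max_{v\in\calN}|\ip vg-\widehat\mu_v|$.

Since $|W_j|=1$, the faults move the average of the $W_j$ by at most $2q/m$. For a fixed
center $\nu$, the factors of an honest $W_j$ are i.i.d., so $\E W_j$ is the $K$th power of a
number whose imaginary part is exactly $\E Y_{j\ell}$. The only bias comes from clipping
single blocks, which happens rarely.

\paragraph{The descent method.}
Fix a confidence level $\delta\in(0,1)$ and a target accuracy $\rho<r_0$. Put
\begin{gather*}
u_*=d+\log(1/\delta),\qquad T=\lceil\log_2(r_0/\rho)\rceil,\qquad
I=\lceil6\sqrt\kappa\rceil,\\
r_t=2^{-t}r_0,\qquad u_t=3u_*+2+2\log(T-t+1).
\end{gather*}
For $q\ge1$, also put $H=\lceil\log(m/q)\rceil$ and $K_*=\min\{n,H\}$, and let
\[
K_t=\lceil2^{t-T}K_*\rceil,\qquad
\tau_t=100\,(\sigma_1+2\sigma_2r_{t-1})\Big(\sqrt{\frac H{K_tn}}+\frac Hn\Big).
\]
Let $Q_\beta(\theta)$ be the projection onto $\Theta$ of a point of
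$(\beta/\sqrt d)\mathbb Z^d$ nearest to $\theta$. For $\theta\in\Theta$ we have
$\|Q_\beta(\theta)-\theta\|\le\beta/2$.

Algorithm~\ref{alg} runs for $T$ epochs. Each epoch estimates the gradient accurately at one
coarsely rounded \emph{anchor}, and afterwards estimates only gradient differences. Rounding
confines the queries to fixed finite sets, whatever the adversary does. The number of
possible anchors does not depend on $\kappa$, which keeps $\kappa$ out of the error bound.
The \emph{fast variant} always uses the list rule in step~2.

\begin{algorithm}[htb]
\caption{Anchored Byzantine Gradient Descent: Epoch $t=1,\dots,T$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $r=r_{t-1}$, $D=\{\theta\in\Theta:\|\theta-\theta_{t-1}\|\le r\}$ and
$x_0=z_0=\theta_{t-1}$. Broadcast the anchor $a=Q_r(\theta_{t-1})$.
\STATE Compute an estimate $g$ of $\E\nabla f(X,a)$ from the sample gradients. Use the phase
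rule with parameters $(K_t,\tau_t)$ if $6u_t\le q\le m/16$, and the list rule otherwise.
\FOR{$i=1,\dots,I$}
\STATE Set $\gamma_i=2/(i+1)$ and $y_i=(1-\gamma_i)x_{i-1}+\gamma_iz_{i-1}$. Broadcast $a$
and $\widetilde y_i=Q_{r/(32\kappa)}(y_i)$.
\STATE Estimate $\E[\nabla f(X,\widetilde y_i)-\nabla f(X,a)]$ from the sample differences by
the list rule. Add $g$ to obtain $G_i$.
\STATE Set $z_i=\Pi_D\big(z_{i-1}-\frac i{2M}G_i\big)$ and
$x_i=(1-\gamma_i)x_{i-1}+\gamma_iz_i$.
\ENDFOR
\STATE Set $\theta_t=x_I$.
\end{algorithmic}
\end{algorithm}

\subsection{Summary of Convergence Results}

The formal versions of the next statement are Theorems~\ref{thm:main} and~\ref{thm:lower}
and Corollary~\ref{cor:main}.

\begin{theorem}[Informal]
Suppose that $2q<m$, that $\kappa$ and $\sigma_2/L$ are bounded, and that $r_0L/\sigma_1$ is
at most polynomial in $N$. If
\[
n(m-2q)\gtrsim d+\log\binom m{2q}+\log\frac1\delta ,
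\]
then with probability at least $1-\delta$, Algorithm~\ref{alg} reaches error
$O(\sigma_1\Psi(u_*)/L)$ in $O(\log N)$ rounds. No protocol improves the error or the sample
size condition by more than a constant factor.
\end{theorem}

\begin{remark}[Communication]
The method uses $T(I+1)$ rounds. Since $\sum_tK_t\le T+2K_*$, each machine sends at most
$T(I+1)+2\lceil\log m\rceil$ vectors in total. In the setting above, the total communication
is $O(md\log N)$ numbers, as in \cite{CSX17}.
\end{remark}

\begin{remark}[Computation]
A machine evaluates at most $2n$ gradients per round. The list rule uses
$\mathrm{poly}(m,d)$ arithmetic operations and at most $k$ eigendecompositions. We count
eigendecompositions and the projections in Algorithm~\ref{alg} as polynomial-time
primitives. The phase rule takes time $e^{O(d)}\mathrm{poly}(m)$, but it is never called if
$q\le18d$ or $q>m/16$.
\end{remark}

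\section{Convergence Results and Analysis}\label{sec:analysis}

For each epoch $t$, with $r=r_{t-1}$, define the deterministic sets
\[
\mathcal U_t=\{Q_r(\theta):\theta\in\Theta,\ \|\theta-\theta^*\|\le r\},\qquad
\mathcal V_t=\{Q_{r/(32\kappa)}(\theta):\theta\in\Theta,\ \|\theta-\theta^*\|\le2r\}.
\]
The \emph{good event} $\calE$ is that the estimates in steps 2 and 5 each have error at most
$Lr_{t-1}/128$, for every $t\le T$, every $a\in\mathcal U_t$, every
$\widetilde y\in\mathcal V_t$, and every alteration of at most $q$ messages. This event
depends only on the data. We first prove convergence on $\calE$ and then bound its
probability.

\subsection{Convergence on the Good Event $\calE$}

The following form of the inexact accelerated gradient bound \cite{dA08,Lan12} is proved in
Appendix~\ref{app:agd}.

\begin{lemma}\label{lem:agd}
Suppose Assumption~\ref{a1} holds. If $\|\theta_{t-1}-\theta^*\|\le r$ and
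$\|G_i-\nabla F(y_i)\|\le Lr/32$ for all $i\le I$, then $\|\theta_t-\theta^*\|\le r/2$.
\end{lemma}

\begin{theorem}\label{thm:det}
Suppose Assumption~\ref{a1} holds. On $\calE$, every execution satisfies
$\|\theta_t-\theta^*\|\le r_t$ for all $t\le T$.
\end{theorem}

\begin{proof}
Assume inductively that $\|\theta_{t-1}-\theta^*\|\le r=r_{t-1}$. Then $a\in\mathcal U_t$.
Each $y_i$ lies in $D$, hence within $2r$ of $\theta^*$, so $\widetilde y_i\in\mathcal V_t$.
On $\calE$,
\[
\|G_i-\nabla F(y_i)\|\le2\cdot\frac{Lr}{128}+M\|\widetilde y_i-y_i\|
\le\frac{Lr}{64}+\frac{Mr}{64\kappa}=\frac{Lr}{32}.
\]
Lemma~\ref{lem:agd} completes the induction.
\end{proof}

\subsection{Probability of the Good Event $\calE$}

Call a rule \emph{$(\varepsilon,u)$-accurate} for a given law of the $\xi_i$ if there is an
event of probability at least $1-e^{-u}$ on which its output is within $\varepsilon$ of
$\mu$, however $q$ messages are altered. We begin by comparing the two rates.

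\begin{lemma}\label{lem:rates}
For $u\ge d$ we have $\Psi(u)\lesssim\Phi(u)$ and
$\Phi(u)^2\le4\big(u+\log\binom m{2q}\big)/(nh)$. Unless $6u\le q\le m/16$, the quantity
$\Phi(u)$ is at most a universal constant times the first two terms of $\Psi(u)$.
\end{lemma}

\begin{proof}
We may assume $q\ge1$. The first claim follows from $m\le N$ and the boundedness of
$\sqrt x\log(1/x)$ on $(0,1]$.

For the second claim it suffices to show that $\frac{qh}m\log\frac{em}h\le2\log\binom mh$.
If $q\le m/4$, the left side is at most $q$, while $\binom m{2q}\ge2^{2q}$. If $q>m/4$, then
$m/h>2$, so the left side is at most
$\frac h2\log\frac{em}h\le2h\log\frac mh\le2\log\binom mh$.

For the last claim, if $q>m/16$ then $\sqrt{q/N}\le4q/(m\sqrt n)$. If $q\le m/16$ and
$q<6u$, then $\frac qN\log\frac{em}h\lesssim u/N$.
\end{proof}

\subsubsection{Accuracy of the List Rule}

\begin{proposition}\label{prop:list}
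Let the $\xi_i$ be $s$-sub-exponential, let $u\ge d$, and suppose that
$nh\ge u+\log\binom m{2q}$. Then the list rule is $(Cs\Phi(u),u)$-accurate.
\end{proposition}

\begin{proof}
We bound $\Gamma$ and $\Delta$ in Lemma~\ref{lem:list} by applying the concentration
inequality \eqref{eq:conc} of Appendix~\ref{app:conc} to at most three families of averages.
Each family is given failure probability $e^{-u-2}$.

There are at most $2^k$ averages in the definition of $\Gamma$. Each involves at least
$\frac k{36}\cdot\frac N{2k}=N/72$ vectors. As $u,q\le N$, we obtain
$\Gamma\lesssim s\sqrt{(u+q)/N}\le s\Phi(u)$.

There are $\binom mh$ averages in the definition of $\Delta$, each of $nh$ vectors. Hence
\[
\Delta\lesssim s\sqrt{\frac{u+\log\binom mh}{nh}} .
\]
This is $O(s\Phi(u))$ if $q=0$. It is also $O(s\Phi(u))$ if $q\ge m/4$, because
$\log\binom mh\le h\log(em/h)$.

If $1\le q<m/4$, write a sum over $h$ machines as the sum over all machines minus a sum over
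$2q$ machines. With $A=u+q\log(em/q)$ and $h>m/2$, this gives
\[
\Delta\lesssim s\sqrt{\frac uN}+s\,\frac qm\Big(\sqrt{\frac A{qn}}+\frac A{qn}\Big)
=s\Big(\sqrt{\frac uN}+\sqrt{\frac{qA}{mN}}+\frac AN\Big).
\]
Finally, $qA/m\le u+q$, and
$A/N\le u/N+\frac qN\log\frac{eN}q\le\sqrt{u/N}+2\sqrt{q/N}$.
\end{proof}

\subsubsection{Accuracy of the Phase Rule}

The next proposition is the main step. Beyond a variance bound, it uses the tails only
through \eqref{eq:clip}.

\begin{proposition}\label{prop:phase}
Let $u\ge d$ and $6u\le q\le m/16$. Suppose that $\mathrm{Cov}(\xi_1)\preceq s^2\mathbf I$,
that $\tau\ge100s/\sqrt n$, and that an average $B$ of $b=\lfloor n/K\rfloor$ vectors
satisfies
\begin{equation}\label{eq:clip}
\E\Big(|\ip v{B-\mu}|-\frac{K\tau}4\Big)_+\le\frac{q\tau}{4m}
\qquad\text{for all unit vectors }v .
\end{equation}
Then the phase rule is $(\varepsilon,u)$-accurate with
$\varepsilon=C\big(s\sqrt{u/N}+q\tau/m\big)$.
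\end{proposition}

\begin{proof}
Fix $v\in\calN$ and write $\mu_v=\ip v\mu$. Note that $Kb\ge n/2$.

\emph{The center.} By Chebyshev's inequality, an uncorrupted value
$K^{-1}\sum_\ell\ip v{B_{j\ell}}$ is more than $\tau/20$ from $\mu_v$ with probability at
most $800s^2/(n\tau^2)\le0.08$. By Hoeffding's inequality, fewer than $7m/16$ machines have
this property, except with probability $e^{-m/4}\le e^{-6u}$. After $q\le m/16$ alterations,
more than half of the reported values are still within $\tau/20$ of $\mu_v$. Hence
$|\nu-\mu_v|\le\tau/10$.

At most three multiples of $\tau/10$ satisfy this inequality, and they are deterministic. We
fix one of them as $\nu$ and take a union bound at the end.

\emph{The expectation.} Let $Y$ and $W$ be distributed as the uncorrupted $Y_{j\ell}$ and
$W_j$. Put $U=\sqrt{1-Y^2}+\mathrm iY$ and $\zeta=\E U$. By independence, $\E W=\zeta^K$.
Since $\operatorname{Im}\zeta=\E Y$, condition \eqref{eq:clip} gives
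\begin{equation}\label{eq:bias}
|\nu+K\tau\operatorname{Im}\zeta-\mu_v|
\le\E\Big(|\ip vB-\nu|-\frac{K\tau}2\Big)_+\le\frac{q\tau}{4m}\le\frac\tau{64}.
\end{equation}
Using $1-\sqrt{1-y^2}\le y^2$, we get
\[
K|\zeta-1|\le K|\E Y|+K\E Y^2
\le\frac1{10}+\frac1{64}+\frac{s^2}{Kb\tau^2}+\frac1{100}<\frac14 .
\]
As $|\zeta|\le1$, it follows that $|\zeta^K-1|\le1/4$. Also $K|\arg\zeta|\le\pi/8$. Thus
$\zeta^K\in\mathbb D$, and $\zeta$ is its principal $K$th root.

\emph{The fluctuation.} The map $y\mapsto\sqrt{1-y^2}+\mathrm iy$ is $(2/\sqrt3)$-Lipschitz
on $[-\frac12,\frac12]$, and clipping is $1$-Lipschitz. With $U'$ an independent copy of
$U$,
\[
\E|W-\zeta^K|^2=1-|\zeta|^{2K}\le K(1-|\zeta|^2)=\frac K2\,\E|U-U'|^2
\le\frac{4K}3\cdot\frac{s^2}{b(K\tau)^2}\le\frac{3s^2}{n\tau^2}.
\]
Apply Bernstein's inequality to the real and imaginary parts. Except with probability
$4e^{-6u}$, the average of the uncorrupted $W_j$ is within
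$C\big(\frac s\tau\sqrt{u/N}+\frac um\big)$ of $\zeta^K$. Alterations move this average by at
most $2q/m$, and projection onto $\mathbb D$ does not increase its distance to $\zeta^K$.
Since $u\le q$,
\[
|\widehat W-\zeta^K|\lesssim\frac s\tau\sqrt{\frac uN}+\frac qm .
\]
The principal $K$th root is $(2/K)$-Lipschitz on $\mathbb D$. Together with \eqref{eq:bias},
this yields
\[
|\widehat\mu_v-\mu_v|\le\varepsilon',\qquad
\varepsilon'=C\big(s\sqrt{u/N}+q\tau/m\big).
\]

\emph{All directions.} The total failure probability is at most
$5^d(1+3\cdot4)e^{-6u}\le e^{-u}$. Outside it, $\mu$ has objective value at most
$\varepsilon'$, and therefore so does the output $g$. Thus
$\|g-\mu\|\le2\max_{v\in\calN}\ip v{g-\mu}\le4\varepsilon'$.
\end{proof}

\begin{corollary}\label{cor:phase}
Let the $\xi_i$ be $s$-sub-exponential. Let $u\ge d$, $6u\le q\le m/16$, $1\le K\le K_*$ and
$\tau=100s\big(\sqrt{H/(Kn)}+H/n\big)$. Then the phase rule is $(\varepsilon,u)$-accurate
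with
\[
\varepsilon=Cs\min\big\{\Phi(u),\ \sqrt{K_*/K}\,\Psi(u)\big\}.
\]
\end{corollary}

\begin{proof}
Since $K\le H$, we have $\tau\ge100s/\sqrt n$. Put $\lambda=8H/(K\tau)$. The choice of $\tau$
and $Kb\ge n/2$ give $\lambda\le b/s$ and $\lambda^2s^2/(2b)\le64H/10^4\le H$. Using
$x_+\le e^{\lambda x}/\lambda$, the left side of \eqref{eq:clip} is at most
\[
\frac2\lambda\exp\Big(\frac{\lambda^2s^2}{2b}-\frac{\lambda K\tau}4\Big)
\le\frac{K\tau}{4H}\,e^{-H}\le\frac{q\tau}{4m}.
\]
Proposition~\ref{prop:phase} therefore bounds the error by
\[
Cs\Big(\sqrt{\frac uN}+\frac qm\sqrt{\frac H{Kn}}+\frac{qH}N\Big).
\]
This is $O(s\Phi(u))$ because $H\sqrt{q/m}\lesssim1$. It is $O(s\sqrt{K_*/K}\,\Psi(u))$
because $\sqrt{H/(K_*n)}\le1/\sqrt n+H/n$ and $H\le2\log(m/q)$.
\end{proof}

\subsubsection{Counting the Queries}

\begin{lemma}\label{lem:count}
We have $|\mathcal U_t|\le10^d$ and $|\mathcal V_t|\le(325\kappa)^d$.
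\end{lemma}

\begin{proof}
Consider the points of $(\beta/\sqrt d)\mathbb Z^d$ that are nearest to some point of a ball
of radius $R$. The cubes of side $\beta/\sqrt d$ centered at them have disjoint interiors and
lie in a ball of radius $R+\beta$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
there are at most $(5(1+R/\beta))^d$ such points. Take $R/\beta=1$ and $R/\beta=64\kappa$.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0\ge1$ with the following property. Suppose that
Assumptions~\ref{a1}--\ref{a3} hold, that $2q<m$, and that
\begin{equation}\label{eq:cond}
n(m-2q)\ge C_0\frac{\sigma_2^2}{L^2}
\Big(d\log(2\kappa)+\log\binom m{2q}+\log\frac T\delta\Big).
\end{equation}
\begin{enumerate}
\item[(a)] If $\rho\ge C_0\sigma_1\Psi(u_*)/L$, then with probability at least $1-\delta$,
simultaneously for all adversaries, Algorithm~\ref{alg} satisfies
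\[
\|\theta_t-\theta^*\|\le2^{-t}r_0\qquad\text{for all }t\le T .
\]
In particular, $\|\theta_T-\theta^*\|\le\rho$ after $O(\sqrt\kappa\,T)$ rounds.
\item[(b)] If $\rho\ge C_0\sigma_1\Phi(u_*)/L$, the same holds for the fast variant.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:det}, it suffices to show that $\calE$ holds with probability at least
$1-\delta$. Below, $C$ does not depend on $C_0$.

Put $u'=d\log(3250\kappa)+\log(2T/\delta)$. Both $u'$ and $u_t$ are
$O(d\log(2\kappa)+\log(T/\delta))$. Since $\sigma_2\ge L$, condition \eqref{eq:cond} implies
the hypothesis of Proposition~\ref{prop:list} for these values of $u$ when $C_0$ is large.
By Lemma~\ref{lem:rates}, it also implies
\begin{equation}\label{eq:small}
\sigma_2\Phi(u')+\sigma_2\Phi(u_t)\le CL/\sqrt{C_0}.
\end{equation}
Fix $t$, and write $r=r_{t-1}$ and $j=T-t$. Since $r_{T-1}>\rho$, we have $r>2^j\rho$. Fix
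$a\in\mathcal U_t$ and $\widetilde y\in\mathcal V_t$. Then $\|a-\theta^*\|\le3r/2$ and
$\|\widetilde y-\theta^*\|\le5r/2$.

\emph{Differences.} Sub-exponential parameters add under sums (Appendix~\ref{app:conc}). By
Assumption~\ref{a3}, the vector $\nabla f(X,\widetilde y)-\nabla f(X,a)$ is therefore
$4\sigma_2r$-sub-exponential. By Proposition~\ref{prop:list} and \eqref{eq:small}, the error
in step~5 is at most $CLr/\sqrt{C_0}$, except with probability $e^{-u'}$.

\emph{Anchors.} Likewise, $\nabla f(X,a)$ is $s$-sub-exponential with
$s=\sigma_1+2\sigma_2r$. Except with probability $e^{-u_t}$, the error in step~2 is at most
\[
Cs\min\{\Phi(u_t),2^{j/2}\Psi(u_t)\}\le C\sigma_12^{j/2}\Psi(u_t)+C\sigma_2r\Phi(u_t).
\]
For the phase rule this follows from Corollary~\ref{cor:phase} and $K_*/K_t\le2^j$. For the
list rule it follows from Proposition~\ref{prop:list} and the last claim of
Lemma~\ref{lem:rates}. Moreover,
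\[
\Psi(u_t)\le\sqrt{u_t/u_*}\,\Psi(u_*)\le\sqrt{5+2\log(j+1)}\,\Psi(u_*)
\le3\cdot2^{j/2}\Psi(u_*).
\]
So the error is at most $C2^jL\rho/C_0+CLr/\sqrt{C_0}\le CLr/\sqrt{C_0}$.

For large $C_0$, both errors are at most $Lr/128$. By Lemma~\ref{lem:count}, the total
failure probability is at most
\[
T(3250\kappa)^de^{-u'}+\sum_{t=1}^T10^de^{-u_t}
\le\frac\delta2+\delta e^{-2}\sum_{j\ge0}\frac1{(j+1)^2}<\delta .
\]
This proves (a). For (b), use Proposition~\ref{prop:list} at every anchor and replace $\Psi$
by $\Phi$.
\end{proof}

If the smallest admissible $\rho$ is at least $r_0$, we return $\theta_0$ without running any
epoch. With this convention, the sample size condition simplifies for well-conditioned
problems.

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold with $\max\{\kappa,\sigma_2/L\}\le A$, and
that $\log(r_0L/\sigma_1)\le N^2$. There is a constant $C_A$, depending only on $A$, such
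that if
\[
n(m-2q)\ge C_A\Big(d+\log\binom m{2q}+\log\frac1\delta\Big),
\]
then Algorithm~\ref{alg} with $\rho=C_0\sigma_1\Psi(u_*)/L$ has error at most $\rho$ with
probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Since $\rho\ge\sigma_1/(L\sqrt N)$, we have $T\lesssim N^2$. Also
$\log N=\log(nh)+\log(m/h)\le\log(nh)+\log\binom mh$. As $nh\ge C_A$, condition
\eqref{eq:cond} holds once $C_A$ is large enough.
\end{proof}

\subsection{Matching Lower Bounds}

Fix $d,m,n,q,L,M,\sigma_1,\sigma_2,r_0$ and $\delta$. Let
$\Theta=\{\theta:\|\theta\|\le r_0\}$ and $\theta_0=0$. The \emph{minimax error} $\Risk$ is
the infimum of all $\rho$ for which some protocol satisfies
$\PP\{\|\widehat\theta-\theta^*\|>\rho\}\le\delta$, for every loss and data law obeying
Assumptions~\ref{a1}--\ref{a3} and every adversary. The protocol may depend on the loss, may
be randomized, and may use unlimited communication and computation. Trivially
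$\Risk\le r_0$.

\begin{theorem}\label{thm:lower}
Let $2q<m$ and $\delta\le1/8$.
\begin{enumerate}
\item[(a)] We have $\Risk\ge c\min\{r_0,\ \sigma_1\Psi(u_*)/L\}$.
\item[(b)] If $\sigma_2\ge9L$ and
$n(m-2q)\le\frac19\big(d+\log\binom m{2q}+\log\frac1\delta\big)$, then
$\Risk\ge r_0/\sqrt2$.
\end{enumerate}
\end{theorem}

Consequently, whenever \eqref{eq:cond} holds for $\rho=C_0\sigma_1\Psi(u_*)/L<r_0$,
\[
c\,\frac{\sigma_1}L\Psi(u_*)\le\Risk\le C_0\,\frac{\sigma_1}L\Psi(u_*).
\]
The proof uses a coupling form of the standard indistinguishability argument
\cite{CGR18,YCRB18}.

\begin{lemma}\label{lem:couple}
Let $\{\mathcal D_\theta\}$ be admissible data laws for a common loss, where
$\mathcal D_\theta$ has risk minimizer $\theta$. Let $(\theta,\bX,\theta',\bX')$ be random,
with $\bX\sim\mathcal D_\theta^{\otimes N}$ given $\theta$ and
$\bX'\sim\mathcal D_{\theta'}^{\otimes N}$ given $\theta'$. Suppose that with probability
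greater than $2\delta$, we have $\|\theta-\theta'\|\ge2\rho$ and the two data sets agree on
at least $h$ machines. Then $\Risk\ge\rho$.
\end{lemma}

\begin{proof}
On this event the data sets differ on at most $2q$ machines. Hence there is a hybrid data set
$\bX''$ that differs from each of them on at most $q$ machines. Given $(\theta,\bX)$, an
adversary can draw $(\theta',\bX')$ from its conditional law and, on the event, make $q$
machines follow the protocol on their part of $\bX''$. An adversary given $(\theta',\bX')$
can do the same. Both then produce the output of the fault-free execution on $\bX''$. That
output is at distance at least $\rho$ from $\theta$ or from $\theta'$. So one of the two
adversaries causes error at least $\rho$ with probability greater than $\delta$. By
averaging, it does so for some fixed parameter value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
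We use the fact that an integer mean of a binomial distribution is also its median
\cite{KB80}.

\emph{Part (a).} Take $f(x,\theta)=\frac L2\|\theta-x\|^2$ and put $s=\sigma_1/L$. The
assumptions hold whenever $X$ is $s$-sub-exponential and $\theta^*=\E X\in\Theta$. It
suffices to treat the terms of $\Psi(u_*)$ separately. In the first three steps,
$\mathcal D_\theta=N(\theta,s^2\mathbf I)$.

\emph{Step 1: dimension.} Let $a=\min\{s/(2\sqrt{nh}),r_0/\sqrt d\}$. The laws
$P_\pm=N(\pm a,s^2)^{\otimes nh}$ are at total variation distance at most $1/2$. So there are
laws $P_0,P'_+,P'_-$ with $P_\pm=\frac12P_0+\frac12P'_\pm$.

Independently for each coordinate $i$, draw a uniform sign $\omega_i$ and a fair coin. On
heads, draw the $i$th coordinates of the data on the first $h$ machines from $P_0$, and put
$\omega_i'=-\omega_i$. On tails, draw them from $P'_{\omega_i}$, and put
$\omega'_i=\omega_i$. Set $\theta=a\omega$ and $\theta'=a\omega'$. Use these data in both
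$\bX$ and $\bX'$, and fill the other machines from $\mathcal D_\theta$ and
$\mathcal D_{\theta'}$, respectively. Both marginals are as required in
Lemma~\ref{lem:couple}. With probability at least $1/2$ there are at least $d/2$ heads. Hence
$\Risk\ge a\sqrt{d/2}$.

\emph{Step 2: confidence.} Take $\theta=-\theta'=ae_1$ with
$a=\min\{r_0,s\sqrt{\log(1/\delta)/(8nh)}\}$. The two laws of the data on the first $h$
machines have Kullback--Leibler divergence $\mathrm{KL}\le\frac14\log(1/\delta)$. By the
Bretagnolle--Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, they can be coupled
to agree with probability at least $\delta^{1/4}/2>2\delta$. Hence $\Risk\ge a$.

\emph{Step 3: the second term.} Let $q\ge1$, let $Z$ be standard normal, and define $z$ by
$\PP\{|Z|\le z\}=2q/m$. Take $\theta=-\theta'=ae_1$ with $a=\min\{r_0,sz/\sqrt n\}$. The two
laws of one machine's data are at total variation distance at most $2q/m$. Couple them
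maximally, independently across machines. Each machine agrees with probability at least
$h/m$, so at least $h$ agree with probability at least $1/2$. Hence $\Risk\ge a$.

The ratio of $z$ to $\frac qm\sqrt{\log(em/h)}$ is a positive continuous function of
$q/m\in(0,\frac12)$. Its limits at the two endpoints are $\sqrt{2\pi}$ and $2\sqrt2$, so it
is bounded below by a positive constant.

\emph{Step 4: the third term.} If $q>m/4$, this term is at most twice the second. Let
$1\le q\le m/4$, and put $\eta=2q/N$ and $a=\min\{\frac12\log(1/\eta),r_0/(s\eta)\}$. Compare
$X=0$ with $X=saJe_1$, where $J$ is Bernoulli with mean $\eta$. For $|\lambda|\le1$,
\[
\log\E e^{\lambda a(J-\eta)}\le\eta(e^{\lambda a}-1-\lambda a)
\le\frac{\lambda^2}2\eta a^2e^a\le\frac{\lambda^2}2a^2e^{-a}\le\frac{\lambda^2}2 ,
\]
so both laws are admissible. Under the second law, at most $2q$ of the $N$ samples are
nonzero with probability at least $1/2$. Hence
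$\Risk\ge s\eta a/2\ge c\min\{r_0,s\frac qN\log\frac mq\}$.

\emph{Part (b).} Take $X=(w,y)$ with $y=\ip w{\theta^*}$, and
$f(X,\theta)=\frac L2(\ip w\theta-y)^2$. Let $w=\sqrt2Jg$, where $g\sim N(0,\mathbf I)$ and
$J$ is an independent Bernoulli variable with mean $1/2$. Then
$F(\theta)=\frac L2\|\theta-\theta^*\|^2$ and $\nabla f(X,\theta^*)=0$. For unit vectors
$v,v'$, the product $V=\ip gv\ip g{v'}$ is $4$-sub-exponential (Appendix~\ref{app:conc}).
Therefore
\[
\ip wv\ip w{v'}-\E V=2J(V-\E V)+(2J-1)\E V
\]
is $(8+1)$-sub-exponential, and Assumption~\ref{a3} holds. We use the same covariates in
$\bX$ and $\bX'$. One of the following three cases occurs.

\emph{Case 1: $nh\le d/2$.} Let $\theta$ be uniform on the sphere of radius $r_0$,
independently of the covariates. Let $S$ be the span of the covariates on the first $h$
machines, and put $\theta'=\Pi_S\theta-\Pi_{S^\perp}\theta$. Given the covariates, $\theta'$
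is also uniform on the sphere, so it is independent of them. The responses on the first $h$
machines agree. Since $\dim S^\perp\ge\dim S$, we have
$\|\theta-\theta'\|=2\|\Pi_{S^\perp}\theta\|\ge\sqrt2r_0$ with probability at least $1/2$.

\emph{Case 2: $nh\le\frac13\log\binom mh$.} Then $3n\le\log(em/h)$, so $2^{-n}\ge h/m$. Take
$\theta=-\theta'=r_0e_1$. The data agree on each machine whose covariates all vanish. With
probability at least $1/2$ there are at least $h$ such machines.

\emph{Case 3: $nh\le\frac13\log(1/\delta)$.} Use the same two parameters. All covariates on
the first $h$ machines vanish with probability $2^{-nh}\ge\delta^{1/3}>2\delta$.

In each case, Lemma~\ref{lem:couple} gives $\Risk\ge r_0/\sqrt2$.
\end{proof}

All these instances have convex quadratic losses, and the adversary never changes the set of
faulty machines. So neither restriction would lower the order of the minimax error.

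\subsection{Heavier Tails}

\begin{theorem}\label{thm:heavy}
Fix $p\ge2$. In Assumptions~\ref{a2} and~\ref{a3}, replace ``$\xi$ is $s$-sub-exponential''
by ``$\E|\ip v{\xi-\E\xi}|^p\le s^p$ for all unit $v$''. Replace the last term of $\Psi$ by
$(q/N)^{1-1/p}$. Then Theorem~\ref{thm:main}(a) holds for a version of Algorithm~\ref{alg} in
which each machine reports all its $n$ vectors in each round. Theorem~\ref{thm:lower} holds
with $c$, and the constant in $\sigma_2\ge9L$, replaced by constants depending only on $p$.
\end{theorem}

\begin{proof}
Moment bounds add by Minkowski's inequality, and Lemma~\ref{lem:rates} remains true. So the
proof of Theorem~\ref{thm:main} applies once we replace Corollary~\ref{cor:phase} and
Proposition~\ref{prop:list}.

In place of Corollary~\ref{cor:phase}, use the phase rule with $K=n$ and
$\tau=100s\big(n^{-1/2}+(N/q)^{1/p}/n\big)$. With $R=n\tau/4$, the left side of
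\eqref{eq:clip} is at most $R(s/R)^p\le Rq/N=q\tau/(4m)$. Proposition~\ref{prop:phase} gives
error $Cs\Psi(u)\lesssim s\Phi(u)$.

In place of the list rule, use a median of medians. Put
\[
k=\min\{m,3q+\lceil u\rceil\},\qquad h'=k-2q,\qquad
K=\lceil6u/h'+2\log(ek/h')\rceil .
\]
If $k\ge3q$, then $k\le3h'$ and $kK\lesssim u+q$. Otherwise $k=m<3q$ and $h'=h$. In both
cases $kK/N\lesssim\Phi(u)^2$. By \eqref{eq:small} and $\sigma_2\ge L$, we may therefore
assume $2kK\le N$.

Form $k$ batches of $\lfloor m/k\rfloor$ machines. From each batch form $K$ disjoint blocks
of at least $N/(4kK)$ vectors. For $v\in\calN$, take a median of the projected block averages
within each batch, and then a median across the batches.

Call an uncorrupted value \emph{bad} if it is more than $12s\sqrt{kK/N}$ from $\ip v\mu$. A
block average is bad with probability at most $1/36$. So a batch median is bad with
probability at most $2^K6^{-K}\le e^{-K}$. The probability that at least $h'/2$ batch medians
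are bad is at most $(ek/h')^{h'}e^{-Kh'/2}\le e^{-3u}$. Otherwise, fewer than $h'/2+q=k/2$
batches are bad or altered, and the final median is within $12s\sqrt{kK/N}$ of $\ip v\mu$.
Combine the directions as in the phase rule. Since $5^de^{-3u}\le e^{-u}$, the resulting rule
is $(Cs\Phi(u),u)$-accurate.

For the lower bounds, an $s$-sub-exponential vector satisfies the moment condition with
parameter $C_ps$. This covers Steps 1--3 and part (b). In Step~4, for any $q\ge1$, take
$a=\min\{\frac12\eta^{-1/p},r_0/(s\eta)\}$. This law is admissible because
$(\E|J-\eta|^p)^{1/p}\le2\eta^{1/p}$.
\end{proof}

\section{Application to Linear Regression}\label{sec:reg}

Consider the example of \cite{CSX17}. Here $X=(w,y)$ and $y=\ip w{\theta^*}+\zeta$, with
independent $w\sim N(0,\mathbf I)$ and $\zeta\sim N(0,1)$. The loss is
$f(X,\theta)=\frac12(\ip w\theta-y)^2$.

\begin{corollary}[Linear regression]
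Let $\Theta$ be the ball of radius $r_0$ about $\theta_0=0$, where $0\le\log r_0\le N^2$.
Let $2q<m$ and $\delta\le1/8$. If $n(m-2q)\ge C\big(u_*+\log\binom m{2q}\big)$, then with
probability at least $1-\delta$, Algorithm~\ref{alg} reaches error $C\Psi(u_*)$ in
$O(\log(2r_0N))$ rounds. If $n(m-2q)\le d/2$, no protocol guarantees an error below
$r_0/\sqrt2$ with that probability.
\end{corollary}

\begin{proof}
We have $L=M=1$, $\nabla f(X,\theta^*)=-\zeta w$, and
$\nabla f(X,\theta)-\nabla f(X,\theta^*)=w\ip w{\theta-\theta^*}$. By
Appendix~\ref{app:conc}, the assumptions hold with $\sigma_1=\sigma_2=4$, so
Corollary~\ref{cor:main} applies. For the converse, repeat Case~1 in the proof of
Theorem~\ref{thm:lower}, with the same noise variables in both data sets.
\end{proof}

Thus local samples of size $n\ll d$ can suffice even when $q/m\to1/2$, but the margin $m-2q$
must be at least of order $d/n$.

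\section{Related Work}\label{sec:related}

The closest results on the learning problem are \cite{CSX17,YCRB18,SX19,ZWP23}, discussed in
the introduction. Alistarh, Allen-Zhu and Li \cite{AAL18} study stochastic gradient descent
with fresh samples and a fixed faulty set. Gaucher, Dieuleveut and Hendrikx \cite{GDH26}
obtain accelerated Byzantine-robust methods by treating the aggregate as an inexact gradient.

The aggregation task is a form of learning from untrusted batches. Qiao and Valiant
\cite{QV18} introduced that model for discrete distributions, where a fraction $\epsilon$ of
faulty batches costs $\epsilon/\sqrt n$. Ng, Berrett and Yu \cite{NBY26} study univariate
means with $p$ finite moments, under random batch contamination and privacy constraints. They
identify the contamination cost $\epsilon/\sqrt n+(\epsilon/n)^{1-1/p}$ up to polylogarithmic
factors. For $p\ge2$ and without privacy, Theorem~\ref{thm:heavy} removes these factors, in
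every dimension and against an omniscient adversary.

Mean estimation near the breakdown point, without batches, is studied by Chen, Sridharan and
Steurer \cite{CSS24}, and by Peng and Neykov \cite{PN26}, who derive minimax rates for a
Gaussian mean in this regime. The factor $\sqrt{\log(em/h)}$ appears in both works. We claim
no novelty for the Gaussian location model in Steps 1--3 of the lower bound, and include the
proofs to cover a fixed fault budget and every confidence level.

Several of our tools are borrowed. The filter in the list rule, and its analysis, are adapted
from Diakonikolas, Kane, Kongsgaard, Li and Tian \cite{DKKLT21}. The Gaussian rounding and
minimax argument in Appendix~\ref{app:list} follows \cite{DL22,DKP20}. Selecting from a
decoded list by pairwise tests is a known device; see, for example, \cite{DKP26}. Combining
one-dimensional estimates over directions is standard \cite{LM21}. Anchors come from variance
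reduction \cite{JZ13}, and controlling adaptivity by rounding is a description length
argument \cite{DFH15}. The statistic \eqref{eq:W} is related to the products
$\prod(1+\mathrm iY_\ell)$ in McLeish's proof of the martingale central limit theorem
\cite{McL74}, and to Bahmani's use of the empirical characteristic function for robust mean
estimation \cite{Bah21}. To our knowledge, the use of unit-modulus factors and an exact root
to remove the bias in batch estimation is new.

\section{Discussion}\label{sec:disc}

We have determined the minimax error in the model of \cite{CSX17} up to universal constants,
for every honest majority. Several questions remain open.
\begin{itemize}
\item For $d\ll q\ll m$, we attain $\Psi$ only in exponential time. The statistical query
lower bounds of \cite{DKS17} for Gaussian means suggest that polynomial time must lose
something in this range.
\item Condition \eqref{eq:cond} and Theorem~\ref{thm:lower}(b) differ by the factor
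$(\sigma_2/L)^2\log(2\kappa)$ and the term $\log T$. We have not determined how the sample
size threshold depends on these quantities.
\item The phase rule asks each machine for up to $\lceil\log(m/q)\rceil$ vectors in a few
rounds. We do not know whether one averaged gradient per round always suffices for the exact
rate.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}

\emph{Step 1: many honest batches have a small second moment.} Put $x_j=z_j^\circ-\mu$. By
the definition of $\Gamma$, for each unit vector $v$ fewer than $k/36$ indices satisfy
$\ip v{x_j}>\Gamma$.

Let $U\succeq0$ have trace one, let $g\sim N(0,U)$, and let
$S=\{j:x_j^\top Ux_j>256\Gamma^2\}$. For $j\in S$,
\[
\PP\{\ip g{x_j}>\Gamma\|g\|\}\ge\PP\{\ip g{x_j}>4\Gamma\}-\PP\{\|g\|>4\}
\ge0.4-\frac1{16}>\frac13 .
\]
Summing over $j\in S$ gives $|S|/3\le k/36$, so $|S|\le k/12$. Hence for each $U$ some
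$\omega\in[0,1]^k$ satisfies $\sum_j\omega_j\ge11k/12$ and
$\sum_j\omega_jx_j^\top Ux_j\le256k\Gamma^2$. By the minimax theorem, one $\omega$ works for
all $U$.

At most $k/6$ indices have $\omega_j<1/2$. Discard them, and discard the fewer than $k/2$
batches that contain an altered message. The remaining set $G$ satisfies
\begin{equation}\label{eq:G}
|G|\ge k/3,\qquad\sum_{j\in G}(z_j-\mu)(z_j-\mu)^\top\preceq k\gamma^2\mathbf I,
\qquad\text{where }\gamma=23\Gamma .
\end{equation}

\emph{Step 2: the filter keeps enough honest weight.} Write $|w|=\sum_jw_j$ and
$w(G)=\sum_{j\in G}w_j$. Let $\bar z_G$ be the $w$-weighted mean over $G$, and put
$x=\bar z_G-\bar z$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
w(G)\ip vx^2\le|w|\,v^\top\Sigma v\qquad\text{for all }v\in\R^d .
\end{equation}
Consider an iteration with $w(G)\ge k/6$ and $\lambda_{12}>72\gamma^2$. Let
$A=\sum_{i\le12}v_iv_i^\top/\lambda_i$. Then $\sum_jw_ja_j=12|w|$. Since $A\Sigma A=A$,
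taking $v=Ax$ in \eqref{eq:jensen} gives $w(G)\,x^\top Ax\le|w|$. A weighted mean minimizes
the weighted sum of squares, so \eqref{eq:G} gives
\[
\sum_{j\in G}w_j(z_j-\bar z_G)^\top A(z_j-\bar z_G)
\le k\gamma^2\operatorname{tr}A\le\frac k6\le|w| .
\]
Adding the two bounds, $\sum_{j\in G}w_ja_j\le2|w|=\frac16\sum_jw_ja_j$. Thus at most one
sixth of the weight removed in this iteration comes from $G$.

The total weight ever removed is at most $k$. By induction, $w(G)\ge k/3-k/6=k/6$ up to and
including the first iteration with $\lambda_{12}\le72\gamma^2$. Such an iteration occurs,
because the loop ends only when $w=0$ or $\lambda_{12}=0$.

\emph{Step 3: the list contains a good point.} In that iteration, \eqref{eq:jensen} gives
$\|(\mathbf I-P)x\|^2\le6\lambda_{12}\le432\gamma^2$. By \eqref{eq:G}, we have
$\|\bar z_G-\mu\|^2\le6\gamma^2$, and some $j\in G$ has $\|P(z_j-\mu)\|^2\le36\gamma^2$. The
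listed point $g^*=\bar z+P(z_j-\bar z)$ therefore satisfies
\[
\|g^*-\mu\|\le\|(\mathbf I-P)(\bar z-\mu)\|+\|P(z_j-\mu)\|
\le(\sqrt{432}+\sqrt6+6)\gamma\le690\,\Gamma .
\]

\emph{Step 4: selection.} After at most $q$ alterations, the $i$th smallest reported
projection lies between the $(i-q)$th and $(i+q)$th smallest uncorrupted projections, for
$q<i\le m-q$. Hence $\mathrm{tm}(v)$ lies between the averages of the $h$ smallest and the
$h$ largest values $\ip v{y_j^\circ}$. This shows that $|\mathrm{tm}(v)-\ip v\mu|\le\Delta$
for every unit vector $v$.

So $g^*$ has score at most $\|g^*-\mu\|+\Delta$, and therefore so does the output $g$. If
$g\ne g^*$, take $v=(g-g^*)/\|g-g^*\|$ to get
\[
\|g-g^*\|\le|\ip vg-\mathrm{tm}(v)|+|\mathrm{tm}(v)-\ip v{g^*}|
\le2(\|g^*-\mu\|+\Delta).
\]
Thus $\|g-\mu\|\le3\|g^*-\mu\|+2\Delta\le2070\,\Gamma+2\Delta$. \qed

\section{Proof of Lemma~\ref{lem:agd}}\label{app:agd}

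All iterates lie in $D$, as does $\theta^*$. Put $d_i=\|z_i-\theta^*\|^2$. Since
$x_i-y_i=\gamma_i(z_i-z_{i-1})$, smoothness and convexity give
\begin{align*}
F(x_i)&\le F(y_i)+\ip{\nabla F(y_i)}{x_i-y_i}+\frac{M\gamma_i^2}2\|z_i-z_{i-1}\|^2\\
&\le(1-\gamma_i)F(x_{i-1})+\gamma_iF(\theta^*)+\gamma_i\ip{\nabla F(y_i)}{z_i-\theta^*}
+\frac{M\gamma_i^2}2\|z_i-z_{i-1}\|^2 .
\end{align*}
As $\|z_i-\theta^*\|\le2r$, replacing $\nabla F(y_i)$ by $G_i$ changes the last inner product
by at most $Lr^2/16$. The projection that defines $z_i$ gives
\[
\ip{G_i}{z_i-\theta^*}\le\frac Mi\big(d_{i-1}-d_i-\|z_i-z_{i-1}\|^2\big).
\]
Put $E_i=F(x_i)-F(\theta^*)-Lr^2/16$. Using $\gamma_i/2\le1/i$ and multiplying by $i(i+1)$,
we obtain
\[
i(i+1)E_i\le(i-1)iE_{i-1}+2M(d_{i-1}-d_i).
\]
Summing over $i$ gives $E_I\le2Mr^2/I^2\le Lr^2/18$. By strong convexity,
$\frac L2\|x_I-\theta^*\|^2\le F(x_I)-F(\theta^*)\le Lr^2/8$. \qed

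\section{Facts about Sub-exponential Random Vectors}\label{app:conc}

An $s$-sub-exponential vector is $s'$-sub-exponential for all $s'\ge s$. Expanding its moment
generating function at zero shows that its covariance is at most $s^2\mathbf I$.

\emph{Sums.} If $\xi$ is $s$-sub-exponential and $\xi'$ is $s'$-sub-exponential, then
$\xi\pm\xi'$ is $(s+s')$-sub-exponential, whatever their dependence. This follows from
H\"older's inequality with exponents $(s+s')/s$ and $(s+s')/s'$.

\emph{Gaussian products.} For a standard normal $Z$ and $|\lambda|\le1/4$, we have
$\E e^{\lambda(Z^2-1)}\le e^{2\lambda^2}$. So $Z^2$ is $4$-sub-exponential. Let $Z,Z'$ be
jointly Gaussian standard normals. Then $ZZ'=\frac14(Z+Z')^2-\frac14(Z-Z')^2$, and the
variances of $Z+Z'$ and $Z-Z'$ sum to $4$. By the rule for sums, $ZZ'$ is
$4$-sub-exponential.

\emph{Averages.} Let $\bar\xi$ be the average of $\ell$ i.i.d.\ $s$-sub-exponential vectors
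with mean $\mu$. For a unit vector $v$, Chernoff's bound gives
$\PP\{\ip v{\bar\xi-\mu}>s(\sqrt{2y/\ell}+2y/\ell)\}\le e^{-y}$. Taking $y=x+d\log5$ and a
union bound over $\calN$, we obtain for all $x\ge0$
\begin{equation}\label{eq:conc}
\PP\Big\{\|\bar\xi-\mu\|>Cs\Big(\sqrt{\frac{d+x}\ell}+\frac{d+x}\ell\Big)\Big\}\le e^{-x}.
\end{equation}

\end{document}
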